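# Gaming Can Double Improvement, and No More: Second Chances in (Fair) Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** People facing an algorithmic decision can raise their scores by becoming more qualified ("improvement") or by deceiving the algorithm ("manipulation"). When both actions have random effects, some people pay for an action and still fall short. We let them try again, and ask whether a firm that eliminates manipulation can thereby *lose* improvement. With a single attempt, it cannot. With retries, we show that the option to manipulate can increase the total volume of improvement, and that the largest possible factor is exactly 2. The upper bound holds for all costs, boost distributions, and retry probabilities. With unlimited retries it also holds for all monotone randomized classifiers, and any gain requires manipulation to be stochastic. Consequently, a firm may refuse a free and perfect means of preventing manipulation. On the other hand, with unlimited retries and unimodal scores, preventing manipulation and halving the cost of improvement always recovers the lost improvement, and no smaller subsidy does so in general. We also give conditions under which this can be done while preserving demographic parity.

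## 1 Introduction

A borrower or student who is a few points short of an automated cutoff can earn the missing points or fake them. Strategic classification usually treats these as competing routes to one reward. From that viewpoint, closing the dishonest route should send more people along the honest one.

Alhanouti and Naghizadeh (2025) model this choice by giving each action a cost and a *boost distribution*: the agent pays, and its score rises by a random amount. Their agents act once, so removing manipulation can only enlarge the set of agents who improve. Random boosts, however, create agents who have paid, moved closer to the threshold, and missed it. Such an agent has more reason to act than it had at the start.

This paper allows it to act again, and asks: *can the option to manipulate increase genuine improvement, and by how much?* We keep the actions of Alhanouti and Naghizadeh and add one parameter, the probability $\beta$ that an agent gets another attempt. Their model is the case $\beta=0$.

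One effect is easy to foresee. An agent who can combine the two actions may start from further away, so manipulation changes *who* improves. But the firm can also shift the improving agents by moving its threshold. We therefore study the *volume* of improvement, which is the probability of ever improving, integrated over initial scores. Moving the threshold leaves it unchanged. Without manipulation, the improving agents fill an interval of explicit length $D$ (Lemma 2).

Manipulation never increases the volume of agents who improve on their first attempt. With unlimited retries, deterministic manipulation does not increase the total volume either (Proposition 3). Stochastic manipulation can, because some agents who would have stayed out now cheat, fall short, and finish honestly. Our main results, Theorem 4 and Proposition 5, show that *the volume is always at most $2D$, and can be arbitrarily close to $2D$*. The difficulty is that we have no explicit description of best responses with retries. We avoid needing one by bounding an agent's probability of improving in terms of the value it places on a free head start.

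These results have two consequences for algorithm designers (Section 6). First, enforcement can do harm even when it is free and makes no errors: it can remove nearly half of the improvement and nearly half of the firm's utility. Second, the lost improvement can be recovered without knowing how agents manipulate. With unlimited retries and unimodal scores, a 50% subsidy on improvement is always enough.

## 2 Related Work

Strategic classification was formalized by Hardt et al. (2016). Models with both gaming and improvement include those of Kleinberg and Raghavan (2020), Ahmadi et al. (2022), and Xie et al. (2024). Our actions, labels, and firm's utility come from Alhanouti and Naghizadeh (2025). In these works, an agent does not observe the result of one action before choosing another.

Among sequential models, Harris et al. (2021) study effort that accumulates over time. Huang et al. (2026) study farsighted agents facing a sequence of thresholds. Their actions have deterministic effects, and in one regime agents combine improvement with gaming. Bertola (2024) studies how exam retakes affect preparation, and finds that students may first try their luck and prepare afterwards. Our agents behave in a related way, but we hold the retry opportunities fixed and vary the availability of manipulation.

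The closest work on enforcement is by Ebrahimi and Franceschetti (2026). In a one-shot model, they show that inspection costs and false accusations make it undesirable to maximize auditing. They also note that agents may mix faking with improvement, and that a deterred agent may drop out. Our enforcement has neither costs nor errors, and we determine the worst-case loss of improvement that it causes. We know of no earlier bound of this kind.

With unlimited retries and a threshold, an agent who decides to participate faces the *renewal decision problem* of Derman et al. (1978): cover a given distance at least expected cost, using items of random length. That work concerns the structure of optimal policies. In its terms, we bound how much a new type of item can increase the use of an existing type. Our proofs use Wald's identity, the Cramér–Lundberg exponential martingale, and a Grönwall-type integrating factor. The subsidy result is in the spirit of Bulow and Klemperer (1996).

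## 3 Problem Setting and Preliminaries

The firm announces a classifier, and agents then respond.

### 3.1 The agents

An agent has a score $x$, a group $s\in\{a,b\}$, and a hidden label $y\in\{0,1\}$, where $y=1$ means qualified. Group $s$ has qualification rate $\alpha_s$ and score densities $G^y_s$. We let scores range over $\mathbb R$. The densities may vanish on the negative half-line.

### 3.2 Agents' strategic actions

An agent chooses manipulation $M$, improvement $I$, or doing nothing $N$. After $N$, it is classified at its current score. Action $w\in\{M,I\}$ costs $C_w\in(0,1)$ and adds an independent boost $B_w\ge 0$ to the score. The agent observes its new score. With probability $\beta\in(0,1]$ it then chooses again, and otherwise it is classified. An agent who improves at least once ends with label 1. Manipulation does not change labels.

Boosts are bounded and not identically zero, and they may have atoms. We write $\bar b$ for the maximum improvement boost. Costs and boost distributions may depend on the agent's group and *initial* label, but do not change between attempts. We fix one such type and suppress its indices.

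An instance is **ordered** if $C_M\le C_I$ and $B_I$ first-order stochastically dominates $B_M$. This is Assumption 2 of Alhanouti and Naghizadeh (2025). Our upper bounds do not need it, and all our examples satisfy it. A **ban** removes action $M$ and changes nothing else.

### 3.3 The firm

A policy for a group is a nondecreasing acceptance probability $\pi:\mathbb R\to[0,1]$. Under a threshold policy $\pi(x)=\mathbf 1\{x\ge\theta\}$, we call $\theta-x$ the agent's *gap*. The firm gains $u_+>0$ from each accepted agent whose final label is 1, and loses $u_->0$ from each accepted agent whose final label is 0. We assume the following throughout.

**Assumption 1.** The policy is a threshold, or $\beta=1$.

### 3.4 Agents' utility

An agent maximizes its probability of acceptance minus its expected total cost. Write $P_wf(x)=\mathbb E f(x+B_w)$. The agent's value $V$ satisfies

$$
V=\max\{\pi,\;P_IZ-C_I,\;P_MZ-C_M\},\qquad Z:=\beta V+(1-\beta)\pi. \tag{1}
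$$

A *best response* is a Borel map from current scores to actions attaining this maximum (see Appendix A.1). We write $\mathbb I$ and $\mathbb M$ for the sets of scores at which it chooses $I$ and $M$. Ties may be broken arbitrarily, except that under a ban indifferent agents improve.

**Definition 1.** Let $p(x)$ be the probability that an agent with initial score $x$ improves at least once. The **improvement volume** and, for initially unqualified agents, the **improvement rate** are

$$
J=\int_{\mathbb R}p(x)\,dx,\qquad Q=\int_{\mathbb R}p(x)\,G^0_s(x)\,dx .
$$

The post-strategic qualification rate is then $\hat\alpha_s=\alpha_s+(1-\alpha_s)Q$.

## 4 Agents' Strategic Behavior

We first describe behavior under a ban. Let $S_j$ be the sum of $j$ independent improvement boosts, with $S_0=0$. Define

$$
R(d)=\sum_{j\ge0}\beta^j\,\mathbb P(S_j<d),\qquad \lambda=1-\beta+\beta C_I,\qquad D=\sup\{d>0:\lambda R(d)\le1\}, \tag{2}
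$$

with $\sup\emptyset=0$. Here $R(d)$ is the expected number of attempts by an agent with gap $d$ who improves until it passes or is stopped. The number $D$ is finite, since $\lambda\sum_j\beta^j>1$.

**Lemma 2.** Under a ban and a threshold $\theta$, the agents who improve are those with initial scores in $(\theta-D,\theta)$, and possibly those at $\theta-D$. Thus $J=D$.

So $\theta-D$ is the counterpart of the opt-in feature in the one-attempt model. We next identify two senses in which manipulation cannot add to this volume. We write $|\cdot|$ for Lebesgue measure.

**Proposition 3.** For every best response:

1. $|\mathbb I|\le D$, with or without a ban.
2. If $\beta=1$ and $B_M$ is deterministic, then $J\le D$.

The proofs are in Appendix A.1. Intuitively, wherever improvement is chosen, the agent's value must rise fast enough to pay for it. The value can rise by at most 1 in total, and this pays for a set of length at most $D$, however that set is arranged. For part 2, an agent who knows it will improve later loses nothing by improving now.

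## 5 Effects of Permitting Manipulation

By Proposition 3, any excess over $D$ comes from agents who manipulate first and improve later. Our main result limits this excess.

**Theorem 4.** For all costs and boost distributions, every best response satisfies

$$
J\;\le\;D+\min\{D,\bar b\}\;\le\;2D .
$$

If $\beta<1$, then also $J\le D/(1-\beta)$.

The proof, in Appendix A.2, compares an agent with a copy of itself that has a free head start. The copy can imitate the agent's manipulations and keep its lead. Hence a head start is worth at least as much now as it will be worth, in expectation, when the agent first improves. At that moment, the agent is willing to pay $C_I$ for a boost. An agent who is likely to improve must therefore value a head start highly, and the total of these values across scores is limited.

The displayed bound involves no parameter of manipulation, and its proof applies unchanged to any finite menu of manipulation actions. It also shows that the relative gain is small when $D$ is much larger than a single boost. In general, the factor 2 cannot be lowered.

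**Proposition 5.** For every $\beta\in(0,1]$ and $\eta>0$, there is an ordered instance, in which both boosts have densities, such that $D>0$ and every best response to a threshold has

$$
J\ge(1+\beta-\eta)D .
$$

In particular, for $\beta=1$ the supremum of $J/D$ is exactly 2.

In this instance, manipulation is slightly cheaper than improvement but occasionally achieves almost nothing. Near the threshold such a failure forfeits a large gain, so agents improve. Further away it forfeits less, so manipulation is the better first step. Its lower price makes participation just worthwhile for agents who would stay out under a ban. The construction counts only improvements made on the first two attempts.

A strict gain does not require a specially chosen improvement distribution.

**Proposition 6.** Let $\beta=1$, and let $B_I$ have any density whose support is bounded and bounded away from zero. There are a cost $C_I$ and a manipulation action such that the instance is ordered and every best response to a threshold has $J>D$.

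This covers all the improvement distributions in the numerical experiments of Alhanouti and Naghizadeh (2025). Both propositions are proved in Appendix A.3.

## 6 The Firm's Optimal Policy

We now pass from volumes to populations, and allow the firm to adjust its threshold after a ban. Let $Q^{\rm ban}(C)$ be the largest improvement rate that a threshold attains under a ban when improvement costs $C$.

**Corollary 7.** Suppose $G^0_s$ is unimodal. For every manipulation action, policy, and best response:

1. $Q\le 2\,Q^{\rm ban}(C_I)$.
2. If $\beta=1$, then $Q\le Q^{\rm ban}(C_I/2)$.
3. If $\beta=1$ and manipulation is banned or deterministic, then $Q\le Q^{\rm ban}(C_I)$.

The constants $2$ and $1/2$ are best possible, even for ordered instances. Moreover, for any $u_+,u_->0$ and $\eta\in(0,1)$, there is an ordered instance with $\beta=1$ in which a threshold earns the firm a positive utility that is at least $2-\eta$ times its utility from any policy under a ban.

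The proof is in Appendix A.4. By part 3, once manipulation is banned and retries are unlimited, no randomized monotone policy induces more improvement than the best threshold. The last statement shows that a firm may strictly prefer agents who are able to cheat, however large its penalty for accepting the unqualified. In that instance, nearly all who cheat go on to improve.

### 6.1 Effects of fairness interventions

A firm subject to demographic parity, meaning equal acceptance rates across groups, cannot adjust each threshold freely. For a selective firm, the same guarantees are available without changing who is accepted.

**Corollary 8.** Let $\beta=1$. Suppose that the two labels within each group share their costs and boost distributions, and that agents indifferent between acting and not acting choose to act. Then any threshold for group $s$ accepts, up to a null set, exactly the agents whose initial scores exceed some cutoff $t_s$. If each $G^0_s$ is nonincreasing on $(t_s,\infty)$, then:

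1. Under a ban, there are thresholds that accept the same agents and retain at least half of each group's improvement rate.
2. Under a ban with improvement costs halved, there are thresholds that accept the same agents and weakly increase $\hat\alpha_a$, $\hat\alpha_b$, and the firm's utility before the cost of the subsidy.

In both cases, demographic parity is preserved if it held before.

## 7 Numerical Illustration

The following instance can be solved by hand. Let $\beta=1$. Improvement costs $0.56$ and adds 1 or 2 points with probabilities $0.8$ and $0.2$. Manipulation costs $0.46$ and adds 0, 1, or 2 points with probabilities $0.2$, $0.6$, and $0.2$. The table gives the payoff of each action when it is followed by optimal play.

| Gap | Payoff of $I$ | Payoff of $M$ | Action | $p$ | $p$ under a ban |
|---|---|---|---|---|---|
| $(0,1]$ | $0.44$ | $0.428$ | $I$ | $1$ | $1$ |
| $(1,2]$ | $-0.008$ | $0.005$ | $M$ | $0.75$ | $0$ |
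| $(2,\infty)$ | negative | negative | $N$ | $0$ | $0$ |

Thus $J=1.75$ and $D=1$.

Now let $\theta=2$, and let unqualified scores be uniform on $[1,2]$ in group $a$ and on $[0,2]$ in group $b$. The improvement rates are $1$ and $0.875$. A ban leaves the first unchanged and lowers the second to $0.5$, and by Corollary 7 no monotone policy can raise it again. The groups have identical actions, yet the whole loss falls on the one with lower initial scores.

## 8 Conclusion and Future Work

When agents can retry actions with random effects, manipulation can lead them to improve. This effect can nearly double the volume of improvement, and can never more than double it.

For a fixed $\beta<1$, we have not determined the exact worst-case factor. It lies between $1+\beta$ and $\min\{2,1/(1-\beta)\}$, and these bounds agree to first order as $\beta\to0$ and meet as $\beta\to1$. Our argument also uses a single improvement action, and boosts whose distributions do not depend on the current score or on earlier attempts. We do not know whether a constant factor survives with several improvement actions, or when improving makes later attempts more effective.

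## A Supplementary Material

### A.1 Proofs for Section 4

**The value function.** Let $V_k$ be the optimal value with at most $k$ attempts. Then $V_0=\pi$, and $V_{k+1}$ is the right side of (1) evaluated at $V_k$. By induction, $V_k(x)$ lies in $[0,1]$ and is nondecreasing in both $x$ and $k$. Its limit $V$ is therefore nondecreasing and satisfies (1). A strategy with finite expected cost stops almost surely, so its payoff is the limit of the payoffs of its truncations, and is at most $V$.

Conversely, iterating (1) along a best response shows that the expected cost of its first $k$ attempts is at most 1, for every $k$. It therefore stops almost surely, and letting $k\to\infty$ shows that it earns $V$.

Put $c=1-Z$. This function is nonincreasing and takes values in $[0,1]$. For each available action $w\in\{M,I\}$, equation (1) gives

$$
c\le(1-\beta+\beta C_w)+\beta P_wc,\qquad\text{with equality wherever $w$ is chosen.} \tag{3}
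$$

The equality uses Assumption 1. Agents at or above a threshold never act, so $(1-\beta)\pi(x)=0$ at every score $x$ where an agent acts.

**Lemma 9.** With or without a ban, the set $\mathcal E=\{x:c(x)=\lambda+\beta P_Ic(x)\}$ satisfies $|\mathcal E|\le D$.

*Proof.* Let $F\subseteq\mathcal E$ be compact, with $|F|=d>0$. By inner regularity, it suffices to show that $d\le D$. Let $B_1,B_2,\dots$ be independent improvement boosts with partial sums $S_j$. Put $x_0=\min F$, and on the event $\{S_{j+1}<d\}$ put

$$
x_{j+1}=\min\big(F\cap[x_j+B_{j+1},\infty)\big).
$$

These points are well defined and satisfy $|F\cap(-\infty,x_j)|\le S_j$. Indeed, if this holds for $j$ and $S_{j+1}<d$, then the part of $F$ below $x_j+B_{j+1}$ has measure at most $S_{j+1}<d$. So $x_{j+1}$ exists, and that part of $F$ equals $F\cap(-\infty,x_{j+1})$.

Let $a_j=\mathbb E[c(x_j);S_j<d]$. Since $x_j\in\mathcal E$, and $c$ is nonnegative and nonincreasing,

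$$
a_j=\lambda\,\mathbb P(S_j<d)+\beta\,\mathbb E[c(x_j+B_{j+1});S_j<d]\;\ge\;\lambda\,\mathbb P(S_j<d)+\beta a_{j+1}.
$$

Iterating gives $1\ge a_0\ge\lambda R(d)$, so $d\le D$. ∎

The next lemma is the head-start comparison. On the event that the agent ever improves, let $X^*$ be its score just before its first improvement. We write $\mathbb E_x$ for expectation from initial score $x$.

**Lemma 10.** For $h\ge0$, let $g_h(x)=c(x)-c(x+h)$. Then

$$
g_h(x)\ge\mathbb E_x\big[g_h(X^*);\text{ the agent improves}\big].
$$

*Proof.* Define $\mathcal Tf=\beta\mathbf 1_{\mathbb M}P_Mf$. Splitting according to the number of manipulations before the first improvement gives, for $f\ge0$,

$$
\mathbb E_x[f(X^*);\text{ the agent improves}]=\sum_{k\ge0}\mathcal T^k(\mathbf 1_{\mathbb I}f)(x). \tag{4}
$$

For $x\in\mathbb M$, apply (3) with $w=M$, as an equality at $x$ and as an inequality at $x+h$. Subtracting gives $g_h(x)\ge\beta P_Mg_h(x)$. Since $g_h\ge0$ and the sets $\mathbb I$ and $\mathbb M$ are disjoint, we have $g_h\ge\mathbf 1_{\mathbb I}g_h+\mathcal Tg_h$ everywhere. Iterate this inequality and use (4). ∎

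**Proof of Proposition 3.** By (3), $\mathbb I\subseteq\mathcal E$, so Lemma 9 gives part 1.

In part 2, the agent's path up to its first improvement is deterministic, so $p$ takes only the values 0 and 1. Suppose $p(x)=1$. Averaging Lemma 10 over $h$ distributed as $B_I$ gives

$$
c(x)-P_Ic(x)\ge c(X^*)-P_Ic(X^*)=C_I=\lambda .
$$

The reverse inequality holds by (3), so $x\in\mathcal E$. Hence $J\le|\mathcal E|\le D$. ∎

**Proof of Lemma 2.** Consider an agent with gap $d>0$ who improves until it passes or is stopped. Its expected cost is $C_IR(d)$, and it is accepted with probability

$$
\sum_{j\ge1}\beta^{j-1}\big(\mathbb P(S_{j-1}<d)-\mathbb P(S_j<d)\big)=R(d)-\frac{R(d)-1}{\beta}.
$$

Its payoff is therefore

$$
\frac{1-\lambda R(d)}{\beta}. \tag{5}
$$

This is nonnegative for $d<D$, so $(\theta-D,\theta)\subseteq\mathbb I$. Under a ban, $\mathbb I=\{x<\theta:P_IZ(x)\ge C_I\}$. If nonempty, this is an interval with right endpoint $\theta$, and its length is at most $D$ by Proposition 3. ∎

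### A.2 Proof of Theorem 4

We need the following nonlocal version of Grönwall's inequality.

**Lemma 11.** Let $m$ be a finite measure on a bounded subset of $[0,\infty)$, let $\gamma>0$, and suppose that $\kappa:=\int(e^{\gamma b}-1)\,m(db)>0$. Let $W:\mathbb R\to(0,\infty)$ be bounded and nondecreasing, and let $p:\mathbb R\to[0,1]$ be integrable. If

$$
\kappa\,p(x)W(x)\le\int\big(W(x+b)-W(x)\big)\,m(db)\quad\text{for almost every }x,
$$

then $W(+\infty)\ge W(-\infty)\exp\big(\gamma\int p\big)$.

*Proof.* We may replace $W$ by its right-continuous version. This changes countably many values, so by Fubini's theorem it preserves the hypothesis.

Put $\psi(x)=\exp\big(\gamma\int_x^\infty p\big)$. Then $-\psi'=\gamma p\psi$ almost everywhere. Since $p\le1$, we have $\psi(x)\le\psi(z)e^{\gamma(z-x)}$ for $x\le z$. For each $b\ge0$, Tonelli's theorem therefore gives

$$
\int\gamma\psi(x)\big(W(x+b)-W(x)\big)dx=\int\Big(\int_{z-b}^z\gamma\psi(x)\,dx\Big)dW(z)\le(e^{\gamma b}-1)\int\psi\,dW .
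$$

Multiply the hypothesis by $\gamma\psi(x)$, integrate over $x$, and divide by $\kappa$. This gives $-\int W\psi'\,dx\le\int\psi\,dW$. Integration by parts now yields

$$
W(+\infty)\psi(+\infty)-W(-\infty)\psi(-\infty)=\int\psi\,dW+\int W\psi'\,dx\ge0 .
$$

Finally, $\psi(+\infty)=1$ and $\psi(-\infty)=\exp(\gamma\int p)$. ∎

Fix $H>D$, so that $\lambda R(H)>1$, and put $L=H+\min\{H,\bar b\}$. We show that $J\le L$. Letting $H\downarrow D$ then proves the displayed bound in Theorem 4.

**Step 1: discard boosts of size at least $H$.** Let $m(db)=\beta\,\mathbb P(B_I\in db,\ B_I<H)$, and let $\rho\le1$ be its total mass. If $S_j<H$, then each of the first $j$ boosts is below $H$. Thus $R(H)\le\sum_j\rho^j$, and so $(1-\rho)R(H)\le1<\lambda R(H)$. Consequently,

$$
w_0:=\lambda-(1-\rho)>0 .
$$

Define

$$
W(x)=\lambda-(1-\rho)c(x),\qquad\Gamma(x)=\int g_b(x)\,m(db).
$$

The function $W$ is nondecreasing and takes values in $[w_0,\lambda]$.

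**Step 2: bound $p$ pointwise.** On $\mathbb I$, equality in (3) and $c\ge0$ give

$$
\Gamma\ge\rho c-\beta P_Ic=\rho c-(c-\lambda)=W .
$$

Integrate Lemma 10 against $m$. Since $X^*\in\mathbb I$ and $X^*\ge x$, we obtain

$$
\Gamma(x)\ge\mathbb E_x[W(X^*);\text{ the agent improves}]\ge p(x)W(x)\qquad\text{for all }x. \tag{6}
$$

Also, $\int g_b(x)\,dx=b\,\big(c(-\infty)-c(+\infty)\big)\le b$. Integrating (6) over $x$ therefore gives

$$
w_0J\le\int b\,m(db). \tag{7}
$$

In particular, $J$ is finite. If the right side of (7) is zero, then $J=0$ and we are done. Assume from now on that it is positive.

Let $\nu=\min\{j:S_j\ge H\}$. This time has finite mean, and $S_\nu\le L$ whenever the last boost $B_\nu$ is below $H$.

**Step 3: the case $\rho=1$.** Here $\beta=1$, all boosts are below $H$, $w_0=\lambda$, and $R(H)=\mathbb E\nu$. By (7) and Wald's identity,

$$
J\le\frac{\mathbb EB_I}{\lambda}\le R(H)\,\mathbb EB_I=\mathbb ES_\nu\le L .
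$$

**Step 4: the case $\rho<1$.** Since $m$ has mass on $(0,\infty)$, there is a $\gamma>0$ with $\int e^{\gamma b}\,m(db)=1$. For this $\gamma$, the constant $\kappa$ in Lemma 11 equals $1-\rho$. Moreover,

$$
(1-\rho)\Gamma(x)=\int\big(W(x+b)-W(x)\big)\,m(db),
$$

so (6) gives the hypothesis of that lemma. We conclude that

$$
e^{-\gamma J}\ge\frac{w_0}{\lambda}=1-\frac{1-\rho}{\lambda}\ge1-(1-\rho)R(H). \tag{8}
$$

To bound the right side, put $\Pi_j=\prod_{i\le j}\big(\beta\mathbf 1\{B_i<H\}\big)$, with $\Pi_0=1$. Telescoping gives

$$
1-\Pi_\nu=\sum_{j<\nu}\Pi_j\big(1-\beta\mathbf 1\{B_{j+1}<H\}\big).
$$

On the event $\{j<\nu\}=\{S_j<H\}$ we have $\Pi_j=\beta^j$, and this event is independent of $B_{j+1}$. Taking expectations gives $\mathbb E\Pi_\nu=1-(1-\rho)R(H)$.

By the choice of $\gamma$, the process $\Pi_je^{\gamma S_j}$ is a martingale with mean 1. Up to and including time $\nu$, it is at most $\Pi_je^{\gamma L}\le e^{\gamma L}$. Optional stopping gives $1\le e^{\gamma L}\,\mathbb E\Pi_\nu$. Combined with (8), this yields $e^{-\gamma J}\ge e^{-\gamma L}$, so $J\le L$.

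**Step 5: the bound for $\beta<1$.** By (4), $p\le\sum_k\beta^kP_M^k\mathbf 1_{\mathbb I}$. The operator $P_M$ preserves Lebesgue integrals. Hence $J\le|\mathbb I|/(1-\beta)\le D/(1-\beta)$. ∎

### A.3 Proofs of Propositions 5 and 6

In this subsection the policy is a threshold, and we index $V$ and $p$ by the gap. Thus $V(d)$ is nonincreasing, and equals 1 for $d\le0$.

**Proof of Proposition 5.** Fix $q\in(0,1/2)$, and let

$$
\xi(v)=1-v-q-(1-q)\beta v .
$$

This decreasing function vanishes at $v^*=(1-q)/(1+(1-q)\beta)$, and $\beta v^*<1/2$. We can therefore choose $v>0$ slightly below $v^*$ so that

$$
0<\xi(v)<q\left(\tfrac12-\beta v\right). \tag{9}
$$

Set $C_I=1-v$ and $C_M=C_I-q/2$. Both lie in $(0,1)$, because $C_I>q$. Each boost is an integer plus independent uniform noise on $[0,\sigma]$, where $\sigma>0$ is small. The integer has the following distribution.

| | $0$ | $1$ | $2$ |
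|---|---|---|---|
| $I$ | $0$ | $1-q$ | $q$ |
| $M$ | $q$ | $1-2q$ | $q$ |

The instance is ordered, and both boosts have densities.

*The value of $D$.* For $d\in(0,1]$, the payoff (5) equals $v>0$. For $d\in(1+\sigma,2]$, it equals $q+(1-q)\beta v-C_I=-\xi(v)<0$. Hence $1\le D\le1+\sigma$.

*Gaps up to 1.* Improvement pays $v$. For $d\in(\sigma,1]$, manipulation pays at most $f(V(d-\sigma))$, where

$$
f(u)=1-q+q\beta u-C_M=v-q\left(\tfrac12-\beta u\right).
$$

Put $u_0=1$ and $u_{j+1}=\max\{v,f(u_j)\}$. By induction, $V(d)\le u_j$ on $(j\sigma,1]$. The map $f$ is an increasing affine contraction with $f(v)<v$, so its fixed point is below $v$. Thus $u_{k-1}=v$ for some $k$ that does not depend on $\sigma$. On $(k\sigma,1]$, manipulation therefore pays at most $f(v)<v$. These agents improve, and have $V(d)=v$.

*Gaps in $(1+(k+1)\sigma,2]$.* A boost with integer part 1 leaves a gap in $(k\sigma,1]$. Improvement therefore pays $-\xi(v)<0$. By (9), manipulation pays at least

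$$
q+(1-2q)\beta v-C_M=q\left(\tfrac12-\beta v\right)-\xi(v)>0 .
$$

These agents manipulate, and with probability at least $\beta(1-2q)$ they improve on the next attempt.

Combining the two ranges,

$$
J\ge\int_0^2p(d)\,dd\ge1-k\sigma+\beta(1-2q)\big(1-(k+1)\sigma\big). \tag{10}
$$

Since $D\le1+\sigma$, choosing first $q$ and then $\sigma$ small enough proves the claim. ∎

For Proposition 6, we use a manipulation whose chance of immediate success exactly pays for its cost.

**Lemma 12.** Let $\beta=1$, and suppose $B_I\ge\underline b>0$ almost surely. Let $0<h\le\underline b\le e\le\underline b+h$ and $0<t<1-C_I$. Suppose that $\mathbb P(B_I\ge e+h)>0$, and that

$$
1-C_IR(d)>t(1-C_I)\qquad\text{for all }d\in(0,e).
$$

Then there is a manipulation action such that the instance is ordered, $p=1$ on $(0,e)$, and $p\ge t$ on $(e,e+h)$. In particular, $J\ge e+th$.

*Proof.* Put $\varepsilon=\min\{C_I,\mathbb P(B_I\ge e+h)\}$. Let $B_M$ equal $0$, $h$, or $e+h$ with probabilities $1-\varepsilon$, $\varepsilon t$, and $\varepsilon(1-t)$, and let $C_M=\varepsilon(1-t)$. The choice of $\varepsilon$ makes the instance ordered.

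At a gap $d\in(0,e+h]$, manipulation pays $(1-\varepsilon)V(d)+\varepsilon tV(d-h)$. Hence $V(d)\ge tV(d-h)$, with equality whenever $M$ is chosen. There are three ranges to consider.

- For $0<d\le\underline b$, we have $V(d)\ge1-C_I>t$. Neither $M$ nor $N$ is optimal, so the agent improves and $V(d)=1-C_I$.
- For $\underline b<d<e$, we have $d-h\in(0,\underline b]$. By (5), $V(d)\ge1-C_IR(d)>t(1-C_I)=tV(d-h)$. Again the agent improves.
- For $e<d<e+h$, we have $V(d)\ge tV(d-h)>0$, so the agent acts. Either it improves at once, or it manipulates until it gets a nonzero boost. That boost equals $h$ with probability $t$, in which case the agent lands in $(0,e)$ and improves. ∎

**Proof of Proposition 6.** Let $\underline b>0$ be the minimum of the support of $B_I$, and fix $0<h<\min\{\underline b,(\bar b-\underline b)/2\}$. Since $B_I$ has a density, $R$ is locally absolutely continuous on $(0,\infty)$. It equals 1 on $(0,\underline b]$ and exceeds 1 beyond $\underline b$.

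If $hR'\le R-1$ almost everywhere on $(\underline b,\underline b+h)$, then $(R(d)-1)e^{-d/h}$ would be nonincreasing there, forcing $R=1$ on that interval. So there is a point of differentiability $d^*\in(\underline b,\underline b+h)$ with

$$
hR'(d^*)>R(d^*)-1>0. \tag{11}
$$

Set $C_I=1/R(d^*)$. Since $R'(d^*)>0$, we have $D=d^*$.

For small $t>0$, let $e_t\in(\underline b,d^*)$ be the smallest solution of $1-C_IR(d)=t(1-C_I)$. As $t\downarrow0$ we have $e_t\to d^*$, and differentiability at $d^*$ gives

$$
e_t=d^*-t\,\frac{R(d^*)-1}{R'(d^*)}+o(t).
$$

Since $e_t+h<\underline b+2h<\bar b$, Lemma 12 applies and gives $J\ge e_t+th$. By (11), this exceeds $d^*$ for small $t$. ∎

### A.4 Proofs for Section 6

Write $D(C)$ for the length in (2) when improvement costs $C$. When $\beta=1$, $R(d)$ is the expected number of boosts needed to cover $d$. Covering $d$ twice in succession covers $2d$, so $R(2d)\le2R(d)$. Therefore

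$$
D(C_I/2)\ge2D(C_I)\qquad\text{when }\beta=1. \tag{12}
$$

**Proof of Corollary 7.** Let $\mu(\ell)$ be the largest $G^0_s$-probability of an interval of length $\ell$. By Lemma 2, $Q^{\rm ban}(C)=\mu(D(C))$.

Among functions with $0\le p\le1$ and $\int p\le\ell$, the integral $\int pG^0_s$ is maximized by the indicator of a set of measure $\ell$ on which $G^0_s$ is largest. By unimodality, this set can be taken to be an interval. Thus $Q\le\mu(J)$.

Theorem 4 now gives $Q\le\mu(2D)\le2\mu(D)$, which is part 1. Part 2 follows from $Q\le\mu(2D)$ and (12). Part 3 follows from Proposition 3, noting that $J=|\mathbb I|$ under a ban.

For the remaining claims, take $\beta=1$, $\theta=2$, and $G^0_s$ uniform on $[0,2]$.

*The constant 2.* In the instance of Proposition 5, inequality (10) gives $Q\ge1-\delta$, where $\delta>0$ can be made arbitrarily small. On the other hand, $Q^{\rm ban}(C_I)\le(1+\sigma)/2$.

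*The constant $1/2$.* Fix $\phi\in(1/2,1]$, and choose $q,C_I\in(0,1)$ with $\phi C_I(2-q)>1$. Let $B_I$ equal 1 or 2 with probabilities $1-q$ and $q$. Then $R=1$ on $(0,1]$ and $R=2-q$ on $(1,2]$. So $D(\phi C_I)=1$ and $Q^{\rm ban}(\phi C_I)=1/2$. Lemma 12, with $\underline b=h=e=1$, gives an ordered instance with $Q\ge(1+t)/2>1/2$.

*The firm's utility.* Use the instance of Proposition 5 for both labels and both groups. Let both groups have qualification rate $\alpha$, and let all scores be nonnegative. Since $V>0$ at every gap up to 2, agents keep acting until they are accepted. The firm's utility is then at least

$$
u_+\alpha+(1-\alpha)\big(u_+(1-\delta)-u_-\delta\big).
$$

Under a ban, part 3 shows that any policy leaves at most a fraction $\alpha+(1-\alpha)(1+\sigma)/2$ of the agents qualified. The firm's utility is at most $u_+$ times this fraction. As $\alpha,\delta,\sigma\to0$, the two bounds tend to $u_+$ and $u_+/2$. ∎

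**Proof of Corollary 8.** An agent below the threshold acts exactly when $\max_{w\in\{M,I\}}(P_wV-C_w)\ge0$ at its score. This expression is nondecreasing in the score, and boosts are nonnegative. An agent who acts once therefore continues until it is accepted, which happens almost surely. So the accepted initial scores form a half-line, whose endpoint is $t_s$. Moreover, $p=0$ below $t_s$, and every agent who improves is accepted.

Let $D_s$ be the length in (2) for group $s$. Since $G^0_s$ is nonincreasing above $t_s$, Theorem 4 gives

$$
Q\le\int_{t_s}^{t_s+2D_s}G^0_s(x)\,dx\le2\int_{t_s}^{t_s+D_s}G^0_s(x)\,dx. \tag{13}
$$

Under a ban, Lemma 2 shows that the threshold $t_s+D_s$ accepts the same agents up to a null set. Its improvement rate is the last integral in (13). This proves part 1.

For part 2, let $D'_s$ be the corresponding length at half the cost, and use the threshold $t_s+D'_s$. It again accepts the same agents. By (12) we have $D'_s\ge2D_s$, so by (13) its improvement rate is at least $Q$. The accepted mass is unchanged and weakly more of it is qualified, so the firm's utility weakly increases. ∎
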